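# Digit-sampled randomized response and the exact price of non-interactivity for private confidence sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Bernstein's inequality lets a confidence interval for a bounded mean shrink with the standard deviation of the data. This paper determines how much of that gain survives $\varepsilon$-local differential privacy (LDP) when the mechanism cannot react to earlier reports. Consider data in $[0,1]$ with variance at most $\sigma^2=e^{-(1-a)\varepsilon}$, and let $\varepsilon$ grow. Sequentially interactive mechanisms attain the non-private width. The best non-interactive mechanism behaves as if the variance were $\Lambda(a)\sigma^2$, where $\Lambda=1$ for $a\ge1/3$, $\Lambda(3^{-m})=m$ for $m=1,2,\dots$, and $\Lambda$ is affine in between. For $d$ means, $3$ becomes $1+2/d$. The optimum is attained by applying randomized response to a random set of digits, which also yields nonasymptotic confidence sequences. The matching lower bound comes from the Li–Yau inequality for the heat equation. As an illustration, we obtain exact constants in the single-message shuffle model at a fixed privacy level.

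## 1 Introduction

Bounded measurements often vary far less than their range allows. A device may nearly always report the same latency, with occasional spikes of unpredictable size. A good confidence interval (CI) for the mean should then be much shorter than Hoeffding's.

Waudby-Smith, Wu and Ramdas [19] brought such variance-adaptive CIs to the local model through *nonparametric randomized response* (NPRR). Their mechanism rounds each observation to a grid and then randomizes the grid point. They choose the grid size heuristically and treat sequential interactivity as an optional feature.

This suggests a question: *can a private CI exploit low variance as well without interactivity as with it?* We show that it can down to variance $e^{-2\varepsilon/3}$, which is exactly where the guarantee of NPRR stalls. Below that level it cannot, and we compute the loss.

### 1.1 Background I: Local Privacy and Interactivity

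User $t$ holds $X_t\in[0,1]^d$, with $d$ fixed throughout. The setting of [19] is $d=1$. A *randomizer* is a jointly measurable conditional density $q(z\mid x)$ with respect to a $\sigma$-finite measure $\nu$. It is $\varepsilon$-LDP if $q(z\mid x)\le e^\varepsilon q(z\mid x')$ for all $z,x,x'$.

Each user sends one report $Z_t$. In a *non-interactive* mechanism, her randomizer may depend on $t$ and on a shared seed $\omega$ that is independent of the data. In a *sequentially interactive* mechanism, it may also depend on $Z_1,\dots,Z_{t-1}$.

Our building block is $K$-ary randomized response ($K$-RR). It returns its input symbol with probability $e^\varepsilon/(e^\varepsilon+K-1)$ and each other symbol with probability $1/(e^\varepsilon+K-1)$.

### 1.2 Background II: Variance-adaptive Confidence Sets

A $(1-\alpha)$-CI covers the mean with probability at least $1-\alpha$ at one sample size $n$. A confidence sequence (CS) does so at all sample sizes at once. Without privacy, the optimal half-width under a variance bound $\sigma^2$ is asymptotically $\sigma\sqrt{2\log(1/\alpha)/n}$ for small $\alpha$.

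Under LDP, moving a fraction $h$ of the population to an endpoint changes the law of a report by at most $h^2e^\varepsilon$ in $\chi^2$-divergence. Widths therefore cannot fall below order $(ne^\varepsilon)^{-1/2}$, however small the variance; compare [7]. The variance can govern the width only when $\sigma^2\gg e^{-\varepsilon}$, so our question concerns large $\varepsilon$. This is also the regime of the shuffle model, where $\varepsilon\approx\log n$.

### 1.3 Contributions and Outline

Put $\rho:=1+2/d$. Define $\Lambda:(0,\infty)\to[1,\infty)$ by
$$\Lambda(a)=1\ \text{ for }a\ge1/\rho,\qquad \Lambda(\rho^{-m})=m\ \text{ for }m=1,2,\dots,\tag{1}$$
with affine interpolation between consecutive knots. We prove that non-interactivity multiplies the effective variance by exactly $\Lambda(a)$, to first order, when $\sigma^2=e^{-(1-a)\varepsilon}$ (Theorem 5). For $d=1$ the multipliers are as follows.

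| Variance bound $\sigma^2$ | $\ge e^{-2\varepsilon/3}$ | $e^{-7\varepsilon/9}$ | $e^{-8\varepsilon/9}$ | $e^{-26\varepsilon/27}$ | $\varepsilon^2e^{-\varepsilon}$ |
|---|---|---|---|---|---|
| Sequentially interactive | $1$ | $1$ | $1$ | $1$ | $1$ |
| Non-interactive | $1$ | $3/2$ | $2$ | $3$ | $\sim\log_3\varepsilon$ |

The result has three ingredients.

(a) A non-interactive extension of NPRR attains $\Lambda(a)$ (Section 2).

(b) This mechanism gives nonasymptotic Bernstein CIs and CSs, which remain valid for drifting means (Section 3.2).

(c) For every randomizer there is a distribution under which the report explains at most about a $1/\Lambda(a)$ fraction of the variance (Section 3.3). This is the main technical step.

Section 4 treats the shuffle model, and Section 5 discusses limitations. All proofs are in Appendix A.

### 1.4 Related Work

Sharp constants under LDP are known for regular parametric models, where they are attained interactively [18]. For bounded scalars, Park, Yoon and Lee [15] find the minimax unbiased mechanism for $\varepsilon\le0.712$. Baek, Kim and Chung [2] compute certified near-optimal unbiased mechanisms, both for the worst case and for a known input distribution. These results do not address one mechanism serving all low-variance distributions of unknown location and shape.

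Under communication constraints, interaction helps adaptation to an unknown Gaussian variance [5]. It does not improve the one-bit minimax rate under a known moment bound [12, 14].

Our mechanism borrows three ideas.

- Digit blocks whose lengths grow by a factor of three appear in the recursive shuffle protocol of Balle, Bell, Gascón and Nissim [4]. There each user sends *all* $m$ blocks, and the squared error of the sum scales as $n^{3^{-m}}$.
- Decoding periodic residues around a center chosen afterwards is used by Miao [14]. Joseph et al. [11] use related devices for private Gaussian means.
- A public random shift is classical subtractive dithering, which is also used in [15].

To our knowledge, the constant $\Lambda$, a single-report mechanism attaining it, and the lower bound are new.

## 2 Extending Nonparametric Randomized Response

The following property is what a Bernstein bound needs. The center $c$ is the analyst's current guess of the mean.

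**Definition 1 (Bernstein scheme).** Let $C\ge1$. A *$(C,\varphi)$-scheme* assigns to each $c\in[0,1]^d$ an $\varepsilon$-LDP randomizer and a decoder $T=T_c(Z)\in\mathbb R^d$. For every input $x$ and coordinate $j$, they must satisfy
$$\mathbb E T_j=x_j,\qquad \mathbb E(T_j-c_j)^2\le C(x_j-c_j)^2+\varphi,\qquad |T_j-c_j|\le9C.\tag{2}$$
The scheme is *non-interactive* if only the decoder depends on $c$.

**NPRR.** For $d=1$, NPRR rounds $x$ stochastically to $\{0,1/G,\dots,1\}$ and applies $(G+1)$-RR. By Lemma A.1, when $G+2\le e^\varepsilon$ it is a non-interactive scheme with
$$C=1,\qquad \varphi=\frac1{4G^2}+\frac{5(G+1)}{e^\varepsilon-1}.$$
The best choice, $G\asymp e^{\varepsilon/3}$, gives $\varphi\asymp e^{-2\varepsilon/3}$.

**A centered grid.** With interaction, the grid can be fine near $c$ and coarse elsewhere. This brings $\varphi$ down to nearly $e^{-\varepsilon}$.

**Proposition 2.** Let $M\ge1$ and $K:=(2\lceil M\varepsilon\rceil+3)^d$. If $K\le e^\varepsilon-1$, there is a scheme with $C=(1+1/M)^2$ and $\varphi=6K/(e^\varepsilon-1)$.

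**Digit-sampled randomized response (DSRR).** Without interaction, users do not know where the grid should be fine. Instead, each user reports on a random range of scales.

Fix an integer base $M\ge4$ and $a\in(0,1/\rho]$. Write $\Lambda(a)=m+\beta$ with $m$ an integer and $\beta\in[0,1)$, and let $I_i:=(\rho^{-i},\rho^{1-i}]$. Define a random set
$$J:=\begin{cases}I_i&\text{with probability }1/\Lambda(a),\text{ for each }1\le i<m,\\ I_m&\text{with probability }\beta/\Lambda(a),\\ (a,\rho^{-m}]\cup A&\text{with probability }1/\Lambda(a).\end{cases}\tag{3}$$
Here $A$ is a uniformly placed arc occupying a fraction $1-\beta$ of $I_m$, with the endpoints of $I_m$ identified. Finally, set
$$N:=\Big\lfloor\frac{(1-a)\varepsilon}{2\log M}\Big\rfloor,\qquad v_k:=a+\frac{2k\log M}{\varepsilon}\quad(1\le k\le N).$$

> **Algorithm 1: DSRR on input $x$.**
>
> 1. Draw $J$ from (3) and, independently, $U\sim\mathrm{Unif}[0,1)$.
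> 2. Set $S:=\{k:v_k\in J\}$ and $S^+:=S+\{-1,0,1\}$.
> 3. Form the string $D$ of digits $\lfloor M^l(x_j+U)\rfloor \bmod M$, for $l\in S^+$ and $1\le j\le d$.
> 4. Report $S$, $U$, and the output of $K$-RR on $D$, where $K=M^{d|S^+|}$.

**Theorem 3 (DSRR is a Bernstein scheme).** If $\varepsilon\ge5d(d+2)\log M$, then DSRR has a decoder that makes it a non-interactive $(C,\varphi)$-scheme with
$$C=(1+8/M)^2\Lambda(a),\qquad \varphi=M^{9d+6}\Lambda(a)^2e^{-(1-a)\varepsilon}.$$

The proof in Section A.3 writes $x-c$ as a telescoping sum whose terms each depend on three adjacent digits.

**Why powers of $\rho$?** Here is the intuition. Observations at distance $s$ from the mean have probability at most $\sigma^2/s^2$, which we write as $e^{(v-1)\varepsilon}$. Since $K$-RR lies with probability about $Ke^{-\varepsilon}$, they stand out only if $K\lesssim e^{v\varepsilon}$. That many symbols resolve distances from $s$ down to $s/K^{1/d}$, which is the range $[v,\rho v]$. The variance could sit at any $v\in[a,1]$, and $\Lambda(a)$ is the fractional number of reports needed to cover this range.

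## 3 Private CIs for Low-variance Data

### 3.1 What is the Price of Non-interactivity?

Let $\mathcal P(\sigma^2)$ be the set of distributions on $[0,1]^d$ whose coordinate variances are at most $\sigma^2$.

**Definition 4.** For $n$ i.i.d. users with mean $\mu$, the optimal half-width and risk are
$$\mathsf H:=\inf\sup_{P\in\mathcal P(\sigma^2)}\max_j\tfrac12\mathbb E_P|\mathcal C_j|,\qquad \mathsf R:=\inf\sup_{P\in\mathcal P(\sigma^2)}\max_j\mathbb E_P(\widehat\mu_j-\mu_j)^2 .$$
The infima range over $\varepsilon$-LDP mechanisms, together with intervals $\mathcal C_j$ or estimators $\widehat\mu_j$. Each $\mathcal C_j$ must be a $(1-\alpha)$-CI for $\mu_j$ under *every* distribution on $[0,1]^d$. The subscripts "seq" and "non" indicate sequentially interactive and non-interactive mechanisms.

**Theorem 5 (The exact price).** Consider any sequence of parameters with
$$\varepsilon\to\infty,\qquad\alpha\to0,\qquad \varepsilon^{d+1}e^{-\varepsilon}\le\sigma^2\le\tfrac14,\qquad \frac{n\sigma^2}{\log\varepsilon\,\log(1/\alpha)}\to\infty .$$
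Define $a$ by $\sigma^2=e^{-(1-a)\varepsilon}$. Then
$$\mathsf H_{\rm seq}\sim\sigma\sqrt{\frac{2\log(1/\alpha)}n},\qquad \mathsf H_{\rm non}\sim\sigma\sqrt{\frac{2\Lambda(a)\log(1/\alpha)}n},$$
$$\mathsf R_{\rm seq}\sim\frac{\sigma^2}n,\qquad \mathsf R_{\rm non}\sim\frac{\Lambda(a)\sigma^2}n .$$

The proof in Section A.6 combines the next two theorems. The exponent $a$ may tend to zero, so the price is unbounded. The lower bounds use coverage only on $\mathcal P(\sigma^2)$, so they hold even if the variance bound is known to be true.

### 3.2 A Locally Private Bernstein CS

Run a $(C,\varphi)$-scheme as follows. Start from $c_1=(\frac12,\dots,\frac12)$ and decode $T_t:=T_{c_t}(Z_t)$. Set $\widehat\mu_t:=\frac1t\sum_{i\le t}T_i$, and let $c_{t+1}$ be the projection of $\widehat\mu_t$ onto $[0,1]^d$. With DSRR, the centers are never sent to the users.

Fix a coordinate, suppress its index, and let $V_t:=\sum_{i\le t}(T_i-c_i)^2$.

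**Theorem 6 (Bernstein CS).** Let $X_1,X_2,\dots$ be independent with means $\mu_1,\mu_2,\dots$. For any $0<\lambda<1/(9C)$,
$$\widehat\mu_t\pm\frac1t\left(\frac{\log(2/\alpha)}\lambda+\frac{\lambda V_t}{2(1-9C\lambda)}\right)\tag{4}$$
is a $(1-\alpha)$-CS for $\frac1t\sum_{i\le t}\mu_i$. If all means equal $\mu$ and all variances are at most $\sigma^2$, then for every $\eta\in(0,1]$,
$$t^2\,\mathbb E(\widehat\mu_t-\mu)^2\le\mathbb EV_t\le e^\eta\big(t(C\sigma^2+\varphi)+3C^2/\eta\big).\tag{5}$$

The proof is in Section A.4. Coverage follows from the empirical Bernstein supermartingale argument of [10].

**Remark 7 (Unknown variance).** DSRR with $M=4$ and $a=1/\varepsilon$ has $C=O(\log\varepsilon)$ and $\varphi=O(e^{-\varepsilon}\log^2\varepsilon)$. This one mechanism therefore serves all variances. The usual union bound over a geometric grid of $\lambda$ removes the remaining tuning [10].

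### 3.3 A Limit for Every Randomizer

**Theorem 8 (Explained variance).** There is an $\varepsilon_0(d)$ such that the following holds for $\varepsilon\ge\varepsilon_0(d)$ and $e^{-\varepsilon}\le\sigma^2\le1/4$. Put
$$a^+:=\frac{\log(e^\varepsilon\sigma^2)+10\log\varepsilon}{\varepsilon}.$$
For every $\varepsilon$-LDP randomizer there are $P\in\mathcal P(\sigma^2)$ and a coordinate $j$ such that, for one draw $X\sim P$ with report $Z$,
$$\operatorname{Var}(X_j)\ge\Big(1-\frac1\varepsilon\Big)\sigma^2,\qquad \operatorname{Var}\big(\mathbb E[X_j\mid Z]\big)\le\Big(\frac1{\Lambda(a^+)}+\frac1\varepsilon\Big)\sigma^2 .$$
Moreover, if $a^+\le1/\rho$ and $u\ge0$ is a given integrable function on $[0,1]^d$, then $P$ can also be chosen so that $\mathbb E_Pu\le\varepsilon^2\int u$.

The hard distributions consist of an atom surrounded by rare Gaussian outliers. Varying the scale of the outliers runs the heat flow on $x\mapsto q(z\mid x)$. The proof in Section A.5 combines two constraints along this flow. A de Bruijn-type identity [17] limits the total information across scales, and the Li–Yau inequality [13] limits the rate at which it can be spent. The clause about $u$ is needed only in Section 4.

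## 4 Illustration: Inference from One Shuffled Message

In the single-message shuffle model [3, 6], all users run the same randomizer with independent private coins. The analyst sees the messages in uniformly random order, and this output must be $(\varepsilon_c,\delta)$-differentially private. The randomizer itself need not satisfy pure LDP. Define $\mathsf H_{\rm shuf}$ and $\mathsf R_{\rm shuf}$ as in Definition 4 for this class of protocols.

**Corollary 9.** Fix $\varepsilon_c>0$, $k\ge5$ and $\gamma\in(0,1)$. Let $n\to\infty$ with $\delta=n^{-k}$, $\sigma^2=n^{-\gamma}$ and $1/n\le\alpha\to0$. Then
$$\mathsf H_{\rm shuf}\sim\sigma\sqrt{\frac{2\Lambda(1-\gamma)\log(1/\alpha)}n},\qquad \mathsf R_{\rm shuf}\sim\frac{\Lambda(1-\gamma)\sigma^2}n .$$

The proof is in Section A.7. A trusted curator attains risk $(1+o(1))\sigma^2/n$ here by adding Laplace noise. Thus $\Lambda(1-\gamma)$ is exactly the cost of replacing the curator by one shuffled message.

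For comparison, the worst-case optimal single-message protocols [1, 3] guarantee risk $\sigma^2/n+\widetilde O(n^{-1-2/(d+2)})$. Corollary 9 improves this polynomially whenever $\gamma>2/(d+2)$. For $d=1$ and $\gamma=8/9$, the guarantee falls from $\widetilde O(n^{-5/3})$ to $(2+o(1))n^{-17/9}$, and the constant $2$ is optimal.

## 5 Summary

For $d=1$ and fixed $a>1/3$, NPRR with $G\asymp e^{\varepsilon/3}$ already attains the non-private constant. For fixed $a<1/3$, no non-interactive mechanism does. Each further division of $a$ by three costs one more copy of the variance, and sampling digits attains this bound.

The results have three limitations.

- The sharp constants are asymptotic in $\varepsilon$. The constants in Theorems 3 and 8 are too large to guide design at values such as $\varepsilon=4$.
- The half-width constant is identified only as $\alpha\to0$.
- Theorem 5 excludes variances below $\varepsilon^{d+1}e^{-\varepsilon}$, where privacy noise begins to compete with sampling noise.

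## A Proofs of main results

### A.1 Prelude: decoding randomized response, and the function $\Lambda$

Write $\kappa:=1/(e^\varepsilon-1)$.

**Lemma A.1.** Let $Z$ be the output of $K$-RR on $D$, with $K\kappa\le1$. For a real function $F$ on the alphabet, put $\widehat F:=(1+K\kappa)F(Z)-\kappa\sum_zF(z)$. Then
$$\mathbb E\widehat F=F(D),\qquad \mathbb E\widehat F^2\le F(D)^2+5K\kappa\|F\|_\infty^2,\qquad|\widehat F|\le3\|F\|_\infty .$$

*Proof.* We have $\mathbb P(Z=z)=(\mathbf 1\{z=D\}+\kappa)/(1+K\kappa)$, which gives the mean. With $b:=\kappa\sum_zF(z)$, it also gives
$$\mathbb E\widehat F^2=(1+K\kappa)\Big(F(D)^2+\kappa\sum_zF(z)^2\Big)-2bF(D)-b^2 .$$
Both inequalities follow from $|b|\le K\kappa\|F\|_\infty$ and $K\kappa\le1$. ∎

Let $W_0$ be the piecewise affine function on $(0,\infty)$ with knots $W_0(\rho^i)=i$ for $i\in\mathbb Z$. It is increasing and concave, it satisfies $W_0(\rho v)=W_0(v)+1$, and $\Lambda=\max(1,-W_0)$. Its slope at $v$ is at most $(d+2)/(2v)$, so
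$$|\Lambda(a')-\Lambda(a)|\le\tfrac{d+2}2\,|\log(a'/a)| .$$
Consequently, as $\varepsilon\to\infty$,
$$a\ge\frac{2\log\varepsilon}\varepsilon\ \text{ and }\ -1\le\frac{(a'-a)\varepsilon}{\log\varepsilon}\le10\quad\Longrightarrow\quad\Lambda(a')\sim\Lambda(a)=O(\log\varepsilon).\tag{6}$$
Indeed, if $a\ge\varepsilon^{-1/2}$ then $a'/a\to1$. Otherwise $\Lambda(a)\to\infty$ while $a'/a\in[1/2,6]$.

### A.2 Proof of Proposition 2

Round each $y_j:=x_j-c_j\in[-1,1]$, stochastically and without bias, to a neighboring point $Y_j$ of
$$\{0\}\cup\{\pm(1+1/M)^{-i}:0\le i\le\lceil M\varepsilon\rceil\}.$$
The smallest positive point is at most $e^{-\varepsilon/2}$, so $Y_j^2\le(1+1/M)^2y_j^2+e^{-\varepsilon}$.

Apply $K$-RR to the vector $Y$ and decode $T_j:=c_j+\widehat F$ with $F(Y)=Y_j$. Lemma A.1 gives (2), because $\|F\|_\infty=1$ and $e^{-\varepsilon}\le K\kappa$. ∎

### A.3 Proof of Theorem 3

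The pair $(S,U)$ is independent of $x$, so DSRR inherits $\varepsilon$-LDP from $K$-RR. Write $\Lambda=\Lambda(a)$. We decode one coordinate, drop its index, and put $y:=x-c$. The assumption on $\varepsilon$ ensures $N\ge1$.

**Step 1: Properties of $J$.** By (3), every point of $(a,1]$ belongs to $J$ with probability $1/\Lambda$. Hence $\mathbb P(k\in S)=1/\Lambda$ for $1\le k\le N$.

Every realization of $J$ is a union of at most three intervals, and there is a $v_*\le1/\rho$ with
$$J\subset(v_*,1],\qquad |J|=(\rho-1)v_*=2v_*/d .$$
For $J=I_i$, take $v_*=\rho^{-i}$. In the last case of (3), take $v_*=a$ and use $(1-\beta)|I_m|=\rho a-\rho^{-m}$.

An interval of length $l$ contains at most $l\varepsilon/(2\log M)+1$ of the points $v_k$, and it adds two further positions to $S^+$. Therefore
$$K\le M^{9d}e^{v_*\varepsilon},\qquad M^{-2k}\le e^{(a-v_*)\varepsilon}\ \text{ for }k\in S.\tag{7}$$
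Since $\kappa\le2e^{-\varepsilon}$, it follows that $K\kappa\le2M^{9d}e^{-2\varepsilon/(d+2)}\le1$.

**Step 2: A telescoping sum.** Put
$$Y_k:=M^{-k-1}\Big(\lfloor M^{k+1}(x+U)\rfloor+\tfrac12\Big)-U .$$
Then $|Y_k-x|\le M^{-k-1}/2$. Also $\mathbb EY_k=x$, because the fractional part of $M^{k+1}(x+U)$ is uniform.

Let $\mathrm{snap}_k(w)$ be the nearest point of $M^{1-k}\mathbb Z$ if that point is within $M^{-k}$ of $w$, and let it be $w$ otherwise. Define
$$R_0:=0,\qquad R_k:=\mathrm{snap}_k(Y_k-c)\ \ (1\le k<N),\qquad R_N:=Y_N-c,$$
and set $\tau_k:=R_k-R_{k-1}$. Then $\sum_{k=1}^N\tau_k=Y_N-c$. The errors $e_k:=|R_k-y|$ satisfy $e_k\le\frac98M^{-k}$ for $0\le k\le N$, so $|\tau_k|\le2M^{1-k}$.

Given $U$ and $c$, the term $\tau_k$ depends on $x$ only through the digits at positions $k-1,k,k+1$. For $k=1$, these digits determine $Y_1$. For $k\ge2$, changing $x$ while keeping them fixed shifts $Y_k$ and $Y_{k-1}$ by the same element of $M^{2-k}\mathbb Z$. Both snapping maps commute with this shift, so $\tau_k$ is unchanged. Set $\tau_k:=0$ on digit triples that no input produces.

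**Step 3: The sum has little cancellation.** We claim that
$$\Big(\sum_k|\tau_k|\Big)^2\le(1+8/M)^2y^2+M^{-2N}.\tag{8}$$
If $R_k=0$ for all $k<N$, the sum is $|R_N|\le|y|+M^{-N-1}/2$. Then (8) follows from $(p+q)^2\le(1+1/M)p^2+(1+M)q^2$.

Otherwise, let $l<N$ be the first index with $R_l\ne0$. Then $|Y_l-c|>M^{-l}$, so $|y|\ge\frac78M^{-l}$. If no snapping occurs at level $l$, then $e_l\le M^{-l-1}/2$. If it does occur, then $|R_l|\ge M^{1-l}$ and hence $|y|\ge(M-\frac98)M^{-l}$. In both cases $e_l\le2|y|/M$. Furthermore,
$$\sum_{k>l}e_k\le\frac{9M^{-l}}{8(M-1)}\le\frac{2|y|}M .$$
Thus $\sum_k|\tau_k|\le|y|+2\sum_{k\ge l}e_k\le(1+8/M)|y|$, which proves (8).

**Step 4: The decoder.** By Step 2, $F:=\Lambda\sum_{k\in S}\tau_k$ is a function of the string $D$, given $(S,U,c)$. Set $T:=c+\widehat F$. Averaging over randomized response, then $S$, then $U$ gives $\mathbb ET=x$.

Since $\mathbb P(k\in S,\,k'\in S)\le1/\Lambda$,
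$$\mathbb E[F(D)^2\mid U]\le\Lambda\Big(\sum_k|\tau_k|\Big)^2 .$$
If $S$ is empty then $F=0$. Otherwise $\|F\|_\infty\le3\Lambda M^{1-\min S}$. This gives $|T-c|\le9\Lambda$ and, by (7),
$$5K\kappa\|F\|_\infty^2\le90\,\Lambda^2M^{9d+2}e^{-(1-a)\varepsilon}.$$
Finally, $M^{-2N}\le M^2e^{-(1-a)\varepsilon}$ and $91\le M^4$. Lemma A.1 and (8) now give (2) with the stated constants. ∎

### A.4 Proof of Theorem 6

**Step 1: Coverage.** Put $\psi:=\lambda^2/(2(1-9C\lambda))$. The inequality $\log(1+w)\ge w-w^2/(2(1-|w|))$, valid for $|w|<1$, gives
$$\exp\{\pm\lambda(T_t-c_t)-\psi(T_t-c_t)^2\}\le1\pm\lambda(T_t-c_t).$$
Given the past, the right side has mean $1\pm\lambda(\mu_t-c_t)\le e^{\pm\lambda(\mu_t-c_t)}$. For either sign, it follows that
$$\exp\Big\{\pm\lambda\sum_{i\le t}(T_i-\mu_i)-\psi V_t\Big\}$$
is a nonnegative supermartingale starting at one. By Ville's inequality, each ever reaches $2/\alpha$ with probability at most $\alpha/2$. Rearranging gives (4).

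**Step 2: Moments.** Let $m_t:=\mathbb EV_t$ and $b:=C\sigma^2+\varphi$. The terms $T_i-\mu$ are martingale differences. Their conditional variances are at most their conditional second moments about $c_i$. Hence $t^2\mathbb E(\widehat\mu_t-\mu)^2\le m_t$.

By (2), $m_1\le b+C$ and
$$m_{t+1}\le m_t+b+C\min(1,m_t/t^2).$$
Let $t_0:=\lceil C/\eta\rceil+1\le3C/\eta$. Use the first term of the minimum for $t<t_0$ and the second afterwards. This yields
$$m_t\le(tb+t_0C)\prod_{i\ge t_0}(1+C/i^2)\le(tb+t_0C)\,e^{C/(t_0-1)},$$
which implies (5). ∎

### A.5 Proof of Theorem 8

Let $\zeta$ be a standard Gaussian vector in $\mathbb R^d$. For a $2\mathbb Z^d$-periodic function, $\langle\cdot\rangle$ denotes its average over $[0,2]^d$.

**Lemma A.2 (Information across scales).** Let $W$ be smooth, increasing and concave on $(0,\infty)$, with $W(\rho v)=W(v)+1$. Let $f$ be measurable and $2\mathbb Z^d$-periodic, with $e^{-\varepsilon}\le f\le1$ almost everywhere. Let $s_v^2$ be a positive multiple of $e^{-v}$, and put
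$$f_v(c):=\mathbb Ef(c+s_v\zeta),\qquad \ell_v:=-\log f_v,\qquad \mathcal I_v:=s_v^2\,|\nabla f_v|^2/f_v .$$
Then $\langle\mathcal I_v\rangle\le d\langle f\rangle$. Moreover, for $0<B<\varepsilon$,
$$\int_B^\varepsilon W'(v)\,\big\langle\mathcal I_v\mathbf 1\{\ell_v\le v\}\big\rangle\,dv\le d\langle f\rangle .$$

*Proof.* The function $f_v(c)$ is smooth in $(v,c)$. It satisfies $0\le\ell_v\le\varepsilon$, $\langle f_v\rangle=\langle f\rangle$ and $\mathcal I_v=s_v^2f_v|\nabla\ell_v|^2$. Below, functions of $\ell$ inside brackets are evaluated at $\ell_v$.

**Step 1: The Li–Yau inequality.** The function $e^{|c|^2/(2s_v^2)}f_v(c)$ is the Laplace transform of a positive measure, so it is log-convex. Hence $s_v^2\Delta\ell_v\le d$.

Multiply this by $f_v\psi(\ell_v)$, where $\psi\ge0$ is smooth, and integrate by parts on the torus. Since $\nabla(f_v\psi)=-(\psi-\partial_\ell\psi)f_v\nabla\ell_v$, we obtain
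$$\langle(\psi-\partial_\ell\psi)\,\mathcal I_v\rangle\le d\,\langle f_v\psi\rangle.\tag{9}$$
Taking $\psi=1$ proves the first claim.

**Step 2: A de Bruijn-type identity.** The heat equation reads $\partial_vf_v=-\frac12s_v^2\Delta f_v$. For smooth $\Psi(v,\ell)$, the chain rule and integration by parts give
$$\frac{d}{dv}\langle f_v\Psi\rangle=\langle f_v\,\partial_v\Psi\rangle+\langle(\Psi-\partial_\ell\Psi)\,\partial_vf_v\rangle=\langle f_v\,\partial_v\Psi\rangle-\tfrac12\langle(\partial_\ell\Psi-\partial_\ell^2\Psi)\,\mathcal I_v\rangle .$$
If $\partial_v\Psi\le0$, we may apply (9) with $\psi=-\partial_v\Psi$ to get
$$-\frac d{dv}\langle f_v\Psi\rangle\ge\langle(\Gamma-\partial_\ell\Gamma)\,\mathcal I_v\rangle,\qquad \Gamma:=\tfrac12\partial_\ell\Psi-\tfrac1d\partial_v\Psi.\tag{10}$$

**Step 3: Choosing $\Psi$.** Let $\chi$ be smooth, concave and nondecreasing, with $\chi(w)=w$ on $[0,1]$ and $\chi\le1+\eta$. Set
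$$\Psi(v,\ell):=\chi\big(W(v+2\ell/d)-W(v)\big).$$
Then $0\le\Psi\le1+\eta$ for $\ell\ge0$, and concavity of $W$ gives $\partial_v\Psi\le0$. The terms containing $W'(v+2\ell/d)$ cancel in $\Gamma$, leaving
$$\Gamma=\frac{W'(v)}d\,\chi'\big(W(v+2\ell/d)-W(v)\big).$$
This is nonnegative and nonincreasing in $\ell$. If $\ell\le v$, then $v+2\ell/d\le\rho v$, so the argument of $\chi'$ lies in $[0,1]$. Therefore
$$\Gamma-\partial_\ell\Gamma\ge\frac{W'(v)}d\,\mathbf 1\{\ell\le v\}.$$
Integrate (10) over $[B,\varepsilon]$. The left side is at most $(1+\eta)\langle f\rangle$. Letting $\eta\downarrow0$ proves the lemma. ∎

We now prove Theorem 8. If $a^+>1/\rho$, then $\Lambda(a^+)=1$, and any $P$ with coordinate variances $\sigma^2$ works. Assume therefore that $a^+\le1/\rho$, and put $B:=a^+\varepsilon$.

**Step 1: A random hard distribution.** For $v\in[B,\varepsilon]$, set
$$p_v:=\varepsilon^{-2}e^{v-\varepsilon}\le\varepsilon^{-2},\qquad s_v^2:=\sigma^2/p_v\le\varepsilon^{-8}.$$
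Let $\xi$ equal $s_v\zeta$ with probability $p_v$ and $0$ otherwise. Let $\mathrm{fold}:\mathbb R^d\to[0,1]^d$ replace each coordinate by its distance to $2\mathbb Z$.

For $c\in[0,2]^d$, let $P_{v,c}$ be the law of $X=\mathrm{fold}(c+\xi)$. Folding is $1$-Lipschitz in each coordinate and $\mathbb E\xi_j^2=\sigma^2$, so $P_{v,c}\in\mathcal P(\sigma^2)$.

Define $W(v):=\int W_0(e^wv/\varepsilon)\,b(w)\,dw$, where $b$ is a smooth probability density supported near zero. This $W$ meets the conditions of Lemma A.2. As the support of $b$ shrinks, $\Lambda_*:=W(\varepsilon)-W(B)$ tends to $\Lambda(a^+)$. We may thus assume $1/\Lambda_*\le1/\Lambda(a^+)+\varepsilon^{-2}$.

Draw $v$ with density $W'/\Lambda_*$ on $[B,\varepsilon]$. Draw $c$ independently and uniformly.

**Step 2: Using privacy.** Let $\bar q(z):=\operatorname{ess\,sup}_xq(z\mid x)$, and discard those $z$ with $\bar q(z)=0$. Put $f^z(c):=q(z\mid\mathrm{fold}(c))/\bar q(z)$.

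Then $f^z\le1$ almost everywhere, and LDP gives $f^z\ge e^{-\varepsilon}$ everywhere. Folding sends the uniform law to the uniform law, so $\int\bar q(z)\langle f^z\rangle\,d\nu(z)=1$.

Under $P_{v,c}$, the report has density $\bar q(z)\,[(1-p_v)f^z(c)+p_vf_v^z(c)]$. Also, $\mathbb E[s_v\zeta\,f^z(c+s_v\zeta)]=s_v^2\nabla f^z_v(c)$. Hence
$$\frac{\mathbb E\big|\mathbb E[\xi\mid Z]\big|^2}{\sigma^2}=\int\bar q(z)\,\mathcal I_v^z(c)\,\frac{p_vf_v^z(c)}{(1-p_v)f^z(c)+p_vf^z_v(c)}\,d\nu(z).$$
The last fraction is at most one. When $\ell_v^z(c)>v$, its numerator is at most $\varepsilon^{-2}e^{-\varepsilon}$ and its denominator is at least $e^{-\varepsilon}/2$. It is therefore bounded by $\mathbf 1\{\ell^z_v(c)\le v\}+2\varepsilon^{-2}$.

Average over $(v,c)$ and apply both parts of Lemma A.2 to each $f^z$:
$$\mathbb E_{v,c}\left[\frac{\mathbb E\big|\mathbb E[\xi\mid Z]\big|^2}{d\sigma^2}\right]\le\frac1{\Lambda(a^+)}+\frac3{\varepsilon^2}.\tag{11}$$

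**Step 3: Selecting one distribution.** Call $(v,c)$ *bad* if some coordinate of $c$ is within $\varepsilon^{-2}$ of an integer, or if $\mathbb E_{P_{v,c}}u>\varepsilon^2\int u$. The average of $P_{v,c}$ over $c$ is uniform on $[0,1]^d$. By Markov's inequality and a union bound, the bad event has probability at most $(2d+1)\varepsilon^{-2}$.

By (11), there are then a pair that is not bad and a coordinate $j$ with
$$\mathbb E\big[(\mathbb E[\xi_j\mid Z])^2\big]\le\sigma^2\big(1/\Lambda(a^+)+O_d(\varepsilon^{-2})\big).$$
For this pair, $X_j=\mathrm{fold}(c)_j\pm\xi_j+r$ with a fixed sign. The remainder satisfies $|r|\le2|\xi_j|\mathbf 1\{|\zeta_j|>\varepsilon^2\}$, because $s_v\le\varepsilon^{-4}$. Hence $\mathbb Er^2\le4\sigma^2\,\mathbb E\zeta_j^4/\varepsilon^4=12\sigma^2/\varepsilon^4$.

The triangle inequality in $L^2$ now gives
$$\operatorname{Var}(X_j)\ge\sigma^2\big(1-O(\varepsilon^{-2})\big),\qquad \operatorname{Var}\big(\mathbb E[X_j\mid Z]\big)\le\sigma^2\big(1/\Lambda(a^+)+O_d(\varepsilon^{-2})\big).$$
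Both error terms are below $1/\varepsilon$ once $\varepsilon\ge\varepsilon_0(d)$. ∎

### A.6 Proof of Theorem 5

Put $L:=\log(1/\alpha)$. The next lemma converts explained variance into lower bounds and does not use privacy.

**Lemma A.3.** Fix a non-interactive mechanism, a distribution $P$, and $\eta\in(0,1/2]$. Fix a coordinate, with index suppressed, that has mean $\mu$ and variance $V>0$. Let $g_i:=\mathbb E_P[X_i-\mu\mid Z_i,\omega]$, and let $I>0$ satisfy $I\ge\frac1n\sum_i\mathbb E_Pg_i^2$. For $|h|\le\eta V$, define
$$dP_h:=\big(1+h(x-\mu)/V\big)\,dP,$$
under which the coordinate has mean $\mu+h$.

(a) Every estimator has mean squared error at least $V^2\big/\big(nI/(1-\eta)+\pi^2/\eta^2\big)$ under some $P_h$.

(b) Suppose $\eta^3nI\ge2L$, and $\mathcal C$ is a $(1-\alpha)$-CI under every $P_h$. Then
$$\tfrac12\mathbb E_P|\mathcal C|\ge V\sqrt{\frac{2L}{nI}}\left((1-\eta)^3-\frac{\alpha^{\eta^2/2}}{\sqrt\eta}\right).$$

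*Proof.* The likelihood ratio of $(\omega,Z_1,\dots,Z_n)$ under $P_h$ versus $P$ is $\mathcal L_h=\prod_i(1+hg_i/V)$, and $|hg_i/V|\le\eta$. Under $P$ and given $\omega$, the $g_i$ are independent with mean zero.

(a) The Fisher information for $h$ is at most $nI/((1-\eta)V^2)$. The squared-cosine prior on $[-\eta V,\eta V]$ has information $\pi^2/(\eta V)^2$. By the van Trees inequality [9], the Bayes risk is at least the reciprocal of the sum of these two quantities.

(b) Define
$$I(\omega):=\eta I+\frac1n\sum_i\mathbb E_P[g_i^2\mid\omega],\qquad h(\omega):=(1-\eta)^{5/2}\,V\sqrt{\frac{2L}{nI(\omega)}} .$$
Then $h(\omega)\le\bar h:=V\sqrt{2L/(\eta nI)}\le\eta V$.

For $|w|\le\eta$, Taylor's theorem gives $(1+w)^{-\eta}\le1-\eta w+\frac12\eta(1+\eta)(1-\eta)^{-3}w^2$. Whenever $|h|\le h(\omega)$, it follows that
$$\mathbb E_P[\mathcal L_h^{-\eta}\mid\omega]\le\exp\{\eta(1+\eta)(1-\eta)^2L\}.$$
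Let $E_h:=\{\mu+h\notin\mathcal C,\ |h|\le h(\omega)\}$. Coverage gives $P_h(E_h)\le\alpha$. By Hölder's inequality,
$$P(E_h)\le P_h(E_h)^{\frac\eta{1+\eta}}\,\mathbb E_P\big[\mathbf 1_{E_h}\mathcal L_h^{-\eta}\big]^{\frac1{1+\eta}}\le\exp\Big\{-\frac{\eta L}{1+\eta}+\eta(1-\eta)^2L\Big\}\le\alpha^{\eta^2/2}.$$
Following Pratt [16], we integrate over false values of the mean:
$$\mathbb E_P|\mathcal C|\ge\int_{-\bar h}^{\bar h}P(\mu+h\in\mathcal C)\,dh\ge2\,\mathbb Eh(\omega)-2\bar h\,\alpha^{\eta^2/2}.$$
Jensen's inequality and $\mathbb EI(\omega)\le(1+\eta)I\le I/(1-\eta)$ complete the proof. ∎

**Step 1: Lower bounds.** Fix $\eta\in(0,1/2]$ and a non-interactive mechanism. Consider the randomizer that draws $\omega$ and a uniform index $i$, and outputs them together with a report from user $i$'s randomizer. It is $\varepsilon$-LDP, and its explained variance is $\frac1n\sum_i\mathbb Eg_i^2$.

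Apply Theorem 8 to it with variance bound $\sigma^2/(1+\eta)$. By (6), we obtain a $P$ for which Lemma A.3 applies with
$$V\sim\frac{\sigma^2}{1+\eta},\qquad I\sim\frac{\sigma^2}{(1+\eta)\Lambda(a)},$$
uniformly over mechanisms.

Since $P_h\le(1+\eta)P$, every $P_h$ belongs to $\mathcal P(\sigma^2)$. The hypotheses of the theorem give $nI/L\to\infty$ and $\alpha^{\eta^2/2}\to0$. Taking the limit and then letting $\eta\downarrow0$ proves the lower bounds on $\mathsf H_{\rm non}$ and $\mathsf R_{\rm non}$.

An interactive procedure is a randomized function of the raw data. Apply Lemma A.3 with $Z_i=X_i$, with all randomization placed in $\omega$, and with any $P$ whose coordinate variances equal $\sigma^2/(1+\eta)$. Here $I=V$, which gives the other two lower bounds.

**Step 2: Upper bounds.** Fix $M\ge4$. In the interactive case, use Proposition 2. In the non-interactive case, use Theorem 3 with parameter $\min\{a-(\log\varepsilon)/\varepsilon,\ 1/\rho\}$. By (6), the constants are respectively
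$$C=(1+1/M)^2\qquad\text{and}\qquad C\sim(1+8/M)^2\Lambda(a).$$
In both cases $\varphi=O(\sigma^2\log^2\varepsilon/\varepsilon)=o(\sigma^2)$ and $CL=o(n\sigma^2)$.

Since $\eta$ in (5) is arbitrary, $\mathbb EV_n\le(1+o(1))\,nC\sigma^2$ uniformly over $\mathcal P(\sigma^2)$. The risk of $\widehat\mu_n$ is thus at most $(1+o(1))\,C\sigma^2/n$.

For the interval, take $\lambda:=\sqrt{2\log(2/\alpha)/(nC\sigma^2)}$ in (4). Then $C\lambda\to0$, so the expected half-width at $t=n$ is at most $(1+o(1))\,\sigma\sqrt{2CL/n}$. The interval is valid under every distribution. Letting $M\to\infty$ after the limit finishes the proof. ∎

### A.7 Proof of Corollary 9

**Step 1: Upper bounds.** We use Theorem 3.1 of [8]. If $e^\varepsilon\le n/(16\log(2/\delta))$, then shuffling $n$ reports from a common $\varepsilon$-LDP randomizer is $(\varepsilon',\delta)$-differentially private with
$$\varepsilon'\le8\sqrt{e^\varepsilon\log(4/\delta)/n}+8e^\varepsilon/n .$$
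Run DSRR with $e^\varepsilon=n/\log^2n$, with each user drawing her own $(S,U)$. Then $\varepsilon'\to0$ and $a\to1-\gamma$. For i.i.d. data the shuffled reports remain i.i.d., so Step 2 of Section A.6 applies.

**Step 2: Reduction to pure LDP.** Let $q$ be the randomizer of any admissible protocol, and put $\theta:=ne^{\varepsilon_c}$. As in [6], compare the datasets $(x,x',\dots,x')$ and $(x',\dots,x')$ on the event that some message falls in a given set. This shows that
$$\int\big(q(z\mid x)-\theta q(z\mid x')\big)_+\,d\nu(z)\le\delta\quad\text{for all }x,x'.\tag{12}$$

Let $m(z)$ be the lower $\sqrt\delta$-quantile of $q(z\mid x')$ for uniform $x'$. Then $\int m\,d\nu\le1/(1-\sqrt\delta)\le2$. Clip $q(z\mid x)$ to the interval $[m(z),\theta m(z)]$.

Clipping from above removes mass at most $\sqrt\delta$ for every $x$. This follows from (12) and
$$\big(q(z\mid x)-\theta m(z)\big)_+\le\delta^{-1/2}\int\big(q(z\mid x)-\theta q(z\mid x')\big)_+\,dx' .$$
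Clipping from below adds mass at most $2$ for every $x$, and at most $2\sqrt\delta$ on average over uniform $x$.

The clipped masses thus lie in $[3/4,3]$ for large $n$. Renormalizing gives a randomizer $\widetilde q$ that is $\varepsilon$-LDP with $\varepsilon=\log(4\theta)$. The total variation distance $u(x)$ between $q(\cdot\mid x)$ and $\widetilde q(\cdot\mid x)$ satisfies $\int u\le3\sqrt\delta$.

**Step 3: Lower bounds.** If $\Lambda(1-\gamma)=1$, the non-private bounds from Section A.6 suffice. Otherwise $a^+\to1-\gamma<1/\rho$. Apply Step 1 of Section A.6 to $\widetilde q$, using the last clause of Theorem 8 to choose $P$.

Since $P_h\le2P$, the laws of the $n$ messages under $q$ and $\widetilde q$ differ in total variation by at most $6n\varepsilon^2\sqrt\delta=o(1/n)$, for every $P_h$.

Project estimators onto $[\mu-\eta V,\mu+\eta V]$ and intersect CIs with this interval. On the family $(P_h)$, neither operation increases the error or length, and neither reduces coverage. Replacing $q$ by $\widetilde q$ then changes mean squared errors and expected lengths by $o(\sigma^2/n)$. It also leaves coverage at least $1-2\alpha$, because $\alpha\ge1/n$.

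Since $\log(1/(2\alpha))\sim\log(1/\alpha)$, the bounds of Lemma A.3 transfer to $q$ with the same leading constants. ∎
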